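\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage{booktabs}
\usepackage{enumitem}
\usepackage[sort&compress,numbers]{natbib}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\sgn}{sgn}

\title{Anti-Collapse from a Pole and a Branch Point:\\ A Short Proof of the Time-Scale Phase Structure\\ in a Model of Recurrent Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
How far back a recurrent network can learn depends on the tail of its distribution of time scales.
Livi models the logarithm of a time scale by a diffusion with tempered stable jumps and a saturating drift, and finds a threshold for the jump amplitude.
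Above it, the tail exponent solves a characteristic equation.
Below it, the exponent equals the tempering rate and a logarithmic correction appears.
The first law was obtained from an ansatz, and the second from a large-deviation theorem for Markov chains.
We give a short proof of both.
Cauchy's formula inverts the stationary equation with constant drift explicitly.
The inverse has a branch point at the tempering rate and, above the threshold, a pole at the characteristic root.
The tail laws for the true drift then follow from a contraction estimate and the signs of two kernels, without Markov chain theory or Tauberian theorems.
The proof also gives regular variation at the threshold, which had been left open.
Above the threshold, the power law has a constant prefactor if the drift saturates at an integrable rate, and need not have one otherwise.
\end{abstract}

\tableofcontents

\section{Introduction}

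In a gated recurrent neural network, a neuron with time scale $\tau$ passes a fraction of about $e^{-\ell/\tau}$ of a gradient across a lag~$\ell$.
The average over neurons is the envelope $f_0(\ell)$.
It decays like a power of $\ell$ when the time scales have a power-law tail, a regime that \citet{livi2026} calls \emph{anti-collapsed}.
When does training produce such a tail, and what sets its exponent?

The answer in~\citep{livi2026} comes from a stochastic model in which a restoring drift opposes Gaussian noise and tempered jumps.
The main result is the phase structure of this model.
For jump amplitudes $\eta_J$ above an explicit threshold $\eta_J^*$, a characteristic equation has a unique root $\beta$ below the tempering rate~$\lambda$, and the time-scale tail and the envelope decay with exponent~$\beta$.
For $0<\eta_J<\eta_J^*$, both decay with exponent $\lambda$, times a power of the logarithm.
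We reprove this result from one convolution identity.

\paragraph{Contributions.}
\begin{itemize}
\item \emph{A short proof below the threshold.}
We obtain the survival, density and envelope laws of~\citep[Proposition~G.1, Corollaries~G.1 and~G.2]{livi2026}, with the same hypotheses and the same constants.
Once the stationary equation is inverted, the proof is one induction and one dominated limit.

\item \emph{A proof at and above the threshold from the same identity.}
The stationary density is regularly varying for every $\eta_J\ge\eta_J^*$.
This replaces the ansatz of~\citep{livi2026} and settles the boundary case left open there.
The sharper form $c\,\tau^{-1-\beta}$, read as an exact equivalence, is false under drift saturation alone.
We prove it under an integrability condition that is also necessary when the drift approaches its limit from one side.
\end{itemize}

\paragraph{Paper structure.}
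Section~\ref{sec:related} discusses earlier work and Section~\ref{sec:framework} fixes notation.
Section~\ref{sec:model} states the phase structure, Section~\ref{sec:envelope} deduces the envelope laws, and Section~\ref{sec:discussion} concludes.
Appendices~\ref{app:roots}--\ref{app:above} contain the remaining proofs. They assume no result of~\citep{livi2026}.

\section{Related Work}
\label{sec:related}

The model, the threshold and the tail laws on either side of it are due to \citet{livi2026}.
The sub-threshold proof there samples the process before its large jumps and shows that the sampled chain has the same stationary law.
A coupling, a Lyapunov estimate, a stochastic majorant and uniform asymptotics for the transition tails then verify the hypotheses of a theorem and a lemma of \citet{bk2}.
An equicontinuity argument passes from the survival function to the density, and Karamata's theorem gives the envelope.
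Of these steps we keep only the integrated stationary equation~\eqref{eq:balance}, with its derivation, which serves there to recover the density.
Convolution equations of this kind also appear in~\citep{behme,knopova}.

The two tail regimes are familiar from the maximum of a random walk; \citet{zachary} give the history and a probabilistic proof for the case without a Cram\'er root.
For Markov chains that are asymptotically homogeneous in space, see~\citep{bk1,bk2}.
On the nonnegative integers, \citet{dkw} show that a summable perturbation preserves the exact exponential tail and that a nonsummable one of constant sign destroys it.
Proposition~\ref{prop:tails}(iii) is the analogue for the present process.

Our tools are classical.
The tempered stable jump density is a mixture of exponentials, and the consequences of this property for the characteristic exponent go back to \citet{rogers}; see also \citet{kwasnicki}.
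The representation~\eqref{eq:cauchy} is an instance of that theory.
The closed form~\eqref{eq:closed} is standard~\citep{kuchler}, and~\eqref{eq:conv} is the basic property of convolution-equivalent densities~\citep{cnw}.
We derive each of them where it is needed.
What we add is their application to the equation with variable drift, and the comparison with nearby constant drifts in Appendix~\ref{app:above}.

\section{Conceptual framework}
\label{sec:framework}

A neuron is described by its log-effective decay rate $\zeta$, or by its time scale $\tau=e^{-\zeta}$.
Let $p_\infty$ be the stationary density of~$\tau$.
The survival function and the unweighted envelope are
\[
S(T)=\int_T^\infty p_\infty(\tau)\,d\tau,
\qquad
f_0(\ell)=\int_0^\infty e^{-\ell/\tau}p_\infty(\tau)\,d\tau .
\]
The envelope weighted by the optimizer lies between two constant multiples of $f_0$, so we treat only~$f_0$.

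We work with $X=\log\tau=-\zeta$, whose density and tail are
\begin{equation}
\label{eq:coordinates}
g(x)=e^xp_\infty(e^x),
\qquad
H(x)=\int_x^\infty g(y)\,dy=S(e^x).
\end{equation}
We write $\hat u(s)=\int_\R e^{sx}u(x)\,dx$, and $M=\hat g(\lambda)=\mathbb E[\tau^\lambda]\in(0,\infty]$.
The symbol $\sim$ means that the ratio tends to one. Asymptotic statements in $x$ refer to $x\to+\infty$.

\section{Stochastic model and phase structure}
\label{sec:model}

\subsection{The model}

The log-effective decay rate solves
\begin{equation}
\label{eq:sde}
d\zeta(t)=F(\zeta(t))\,dt+\sqrt{2\eta_G}\,dW_t+dJ_t .
\end{equation}
Here $W$ is a Brownian motion and $J$ is an independent symmetric pure-jump L\'evy process with L\'evy density
\[
\nu(y)=\eta_Jc_\alpha\,e^{-\lambda|y|}\,|y|^{-1-\alpha}.
\]
The parameters satisfy $\eta_G,\eta_J,\lambda>0$ and $0<\alpha<2$, and $c_\alpha>0$ is a normalization, smooth in~$\alpha$.
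Our $\alpha$ is the $\alpha_{\mathrm{jump}}$ of~\citep{livi2026}.

\begin{assumption}[Saturation and stationarity]
\label{ass:main}
The drift $F$ is measurable and locally bounded, and $F(\zeta)\to\kappa>0$ as $\zeta\to-\infty$.
Equation~\eqref{eq:sde} has an invariant probability density.
\end{assumption}

No rate of saturation is assumed, and nothing is assumed as $\zeta\to+\infty$.
Put $b(x)=F(-x)$, so that $b(x)\to\kappa$. The generator of $X$ is
\begin{equation}
\label{eq:generator}
\mathcal L\varphi(x)=-b(x)\varphi'(x)+\eta_G\varphi''(x)
+\int_0^\infty\bigl[\varphi(x+y)+\varphi(x-y)-2\varphi(x)\bigr]\nu(y)\,dy .
\end{equation}
By It\^o's formula, $\int g\,\mathcal L\varphi=0$ for all $\varphi\in C_c^\infty(\R)$.
This is our only use of stationarity.

\subsection{Characteristic equation and jump-amplitude threshold}

The characteristic equation is $\Phi(s)=0$, where
\[
\Phi(s)=\eta_Gs^2+\Psi(s)-\kappa s,
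\qquad
\Psi(s)=2\int_0^\infty(\cosh sy-1)\,\nu(y)\,dy .
\]
It is convenient to divide out the trivial root:
\begin{equation}
\label{eq:chi}
\Phi(s)=s\bigl(\chi(s)-\kappa\bigr),
\qquad
\chi(s)=\eta_Gs+\frac{\Psi(s)}{s},
\qquad
\kappa_*=\chi(\lambda).
\end{equation}
Thus $\chi(s)$ is the constant drift that balances the tail $e^{-sx}$, and $\kappa_*$ is the largest drift that such a tail can balance.

\begin{proposition}[Roots and threshold]
\label{prop:roots}
The function $\Phi$ is continuous and strictly convex on $[0,\lambda]$ and infinite on $(\lambda,\infty)$, with $\Phi(0)=0$ and $\Phi'(0)=-\kappa$.
Let $\psi_0=\Psi(\lambda)/\eta_J>0$, which depends only on $\alpha$ and $\lambda$, and let
\[
\eta_J^*=\frac{\max(\kappa\lambda-\eta_G\lambda^2,\,0)}{\psi_0}.
\]
Then $\eta_J-\eta_J^*$, $\Phi(\lambda)$ and $\kappa_*-\kappa$ have the same sign.
If $\eta_J<\eta_J^*$, there is no positive root.
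If $\eta_J=\eta_J^*$, the only positive root is~$\lambda$.
If $\eta_J>\eta_J^*$, there is exactly one positive root $\beta$; it lies in $(0,\lambda)$, is smooth in the parameters, and satisfies $\partial\beta/\partial\eta_J<0$.
\end{proposition}

The proof is in Appendix~\ref{app:roots}.

\subsection{Tails of the stationary time-scale spectrum}

Set $\theta=\beta$ if $\eta_J>\eta_J^*$, and $\theta=\lambda$ otherwise.

\begin{proposition}[Stationary tails]
\label{prop:tails}
Under Assumption~\ref{ass:main}, the density $p_\infty$ has a continuous version, and the following hold as $T\to\infty$.
\begin{enumerate}[label=(\roman*)]
\item If $0<\eta_J<\eta_J^*$, then $M<\infty$ and, with $C=\eta_Jc_\alpha M/(\lambda|\Phi(\lambda)|)$,
\[
S(T)\sim C\,T^{-\lambda}(\log T)^{-1-\alpha},
\qquad
p_\infty(T)\sim\lambda C\,T^{-1-\lambda}(\log T)^{-1-\alpha}.
\]
\item For every $\eta_J>0$,
\begin{equation}
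\label{eq:hazard}
\frac{T\,p_\infty(T)}{S(T)}\longrightarrow\theta .
\end{equation}
In particular, $S$ and $p_\infty$ are regularly varying with indices $-\theta$ and $-1-\theta$.
\item Let $\eta_J>\eta_J^*$. If
\begin{equation}
\label{eq:integrable}
\int_{-\infty}^0|F(\zeta)-\kappa|\,d\zeta<\infty,
\end{equation}
then $p_\infty(T)\sim c\,T^{-1-\beta}$ for some $0<c<\infty$.
If~\eqref{eq:integrable} fails and $F-\kappa$ does not change sign near $-\infty$, then $T^{1+\beta}p_\infty(T)$ tends to $0$ or to~$\infty$.
\end{enumerate}
\end{proposition}

Appendix~\ref{app:inversion} inverts the stationary equation.
Part~(i) is then proved in Appendix~\ref{app:below}, and parts~(ii) and~(iii) in Appendix~\ref{app:above}.

The division into concentrated and broad anti-collapse follows.
By~(ii), the mean time scale is finite for $\theta>1$ and infinite for $\theta<1$.
At $\theta=1$ it is finite in case~(i) and infinite for the pure power law in~(iii).
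Since $\partial\beta/\partial\eta_J\ne0$, the critical set $\{\beta=1\}$ is a smooth hypersurface whenever it is nonempty.

\begin{remark}[The constant prefactor]
Condition~\eqref{eq:integrable} covers the constant far-tail drift for which the ansatz of~\citep{livi2026} is computed. It cannot be dropped.
Take the restoring drift $F(\zeta)=-\kappa\zeta/(1+|\zeta|)$.
It is bounded and Lipschitz, and $\mathcal L\sqrt{1+x^2}\to-\kappa$ as $|x|\to\infty$.
An invariant law therefore exists by the Foster--Lyapunov criterion for Feller processes~\citep{meyn}, and it has a density by Girsanov's theorem.
Since $\kappa-F(\zeta)=\kappa/(1+|\zeta|)$ for $\zeta<0$, part~(iii) excludes a constant prefactor.
\end{remark}

\section{Envelope decay laws}
\label{sec:envelope}

In the coordinate $X$, the limit~\eqref{eq:hazard} reads $g/H\to\theta$.
Since $H(x-y)/H(x)=\exp\int_{x-y}^xg/H$, it implies, for each $s>\theta$,
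\begin{equation}
\label{eq:ratio}
\frac{H(x-y)}{H(x)}\longrightarrow e^{\theta y},
\qquad
\frac{H(x-y)}{H(x)}\le A_s(1+e^{sy})\quad\text{for all }x,y\in\R .
\end{equation}
One can take $A_s=1/H(R)$, where $g/H\le s$ on $[R,\infty)$.
The limit in~\eqref{eq:ratio} is the regular variation of $S$ asserted in Proposition~\ref{prop:tails}(ii).

\begin{corollary}[Envelope]
\label{cor:envelope}
Under Assumption~\ref{ass:main}, $f_0(\ell)\sim\Gamma(1+\theta)\,S(\ell)$ as $\ell\to\infty$, for every $\eta_J>0$.
\end{corollary}

\begin{proof}
Averaging $e^{-\ell/\tau}=\int_0^\infty e^{-u}\one_{\{\tau>\ell/u\}}\,du$ over $\tau$ gives
\[
\frac{f_0(\ell)}{S(\ell)}=\int_0^\infty e^{-u}\,\frac{S(\ell/u)}{S(\ell)}\,du .
\]
By~\eqref{eq:ratio}, the ratio in the integrand tends to $u^\theta$ and is at most $A_s(1+u^s)$. Apply dominated convergence.
\end{proof}

Table~\ref{tab:laws} lists the resulting laws.
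The proof of the corollary is also valid for $\theta=0$, so it covers the log-regular ansatz of~\citep{livi2026}.
Without jumps the stationary density is an explicit Gibbs density, and we have nothing to add to its treatment there.

\begin{table}[ht]
\centering
\begin{tabular}{@{}lll@{}}
\toprule
\textbf{Condition} & \textbf{Density $p_\infty(\tau)$} & \textbf{Envelope $f_0(\ell)$}\\
\midrule
$0<\eta_J<\eta_J^*$ & $\lambda C\,\tau^{-1-\lambda}(\log\tau)^{-1-\alpha}$ & $C\,\Gamma(1+\lambda)\,\ell^{-\lambda}(\log\ell)^{-1-\alpha}$\\
$\eta_J=\eta_J^*>0$ & $\tau^{-1-\lambda}L(\tau)$ & $\Gamma(\lambda)\,\ell^{-\lambda}L(\ell)$\\
$\eta_J>\eta_J^*$ & $\tau^{-1-\beta}L(\tau)$ & $\Gamma(\beta)\,\ell^{-\beta}L(\ell)$\\
$\eta_J>\eta_J^*$ and~\eqref{eq:integrable} & $c\,\tau^{-1-\beta}$ & $c\,\Gamma(\beta)\,\ell^{-\beta}$\\
\bottomrule
\end{tabular}
\caption{Asymptotic equivalents under Assumption~\ref{ass:main}. The function $L$ is slowly varying.}
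\label{tab:laws}
\end{table}

\section{Discussion}
\label{sec:discussion}

The tail exponent is the location of the first positive singularity of $1/(\kappa-\chi(s))$.
For weak jumps this is the branch point at $\lambda$, and the stationary density has the shape of the jump density.
As $\eta_J$ passes the threshold, a pole leaves the branch point and moves toward the origin.
The exponent depends on the drift only through~$\kappa$.

The proof is short because it uses the form of the noise.
The Gaussian term makes the inverse kernel bounded, and the mixture representation of $\nu$ makes it explicit.
The theorem of \citet{bk2} applies to many jump laws that our argument does not reach.

\paragraph{Future directions.}
We have not identified the slowly varying factor at the threshold.
There the zero of $\kappa-\chi$ sits at the branch point, and we expect the answer to depend on both $\alpha$ and the rate of saturation.

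\appendix

\section{Roots of the characteristic equation}
\label{app:roots}

\begin{proof}[Proof of Proposition~\ref{prop:roots}]
For $s>0$, the integrand of $\Psi(s)$ has order $y^{1-\alpha}$ at zero and $e^{(s-\lambda)y}y^{-1-\alpha}$ at infinity. So $\Psi(s)<\infty$ exactly when $s\le\lambda$.
Expanding the hyperbolic cosine shows that $\chi$ is an odd power series with positive coefficients, convergent at~$\lambda$.
By~\eqref{eq:chi}, this gives the stated properties of~$\Phi$.
It also shows that $\chi$ is an increasing homeomorphism of $[0,\lambda]$ onto $[0,\kappa_*]$.
The positive roots of $\Phi$ solve $\chi(s)=\kappa$, so they are classified by the sign of
\[
\lambda(\kappa_*-\kappa)=\Phi(\lambda)=\eta_J\psi_0-(\kappa\lambda-\eta_G\lambda^2).
\]
Since $\eta_J>0$, this is the sign of $\eta_J-\eta_J^*$.
For $0<s<\lambda$, the function $\chi$ is smooth in $s$ and the parameters, with $\partial_s\chi>0$ and $\partial_{\eta_J}\chi>0$.
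The implicit function theorem gives the claims about~$\beta$.
\end{proof}

\section{The nonlocal balance and its inversion}
\label{app:inversion}

This appendix integrates the stationary equation, inverts its constant-drift part, and records the one limit that we need for convolutions.

\subsection{The integrated balance}

Let $K(v)=\int_{|v|}^\infty(y-|v|)\,\nu(y)\,dy$.
This kernel is even, positive and integrable. Outside any neighborhood of the origin it is bounded and continuous.
By Taylor's formula,
\[
\varphi(x+y)+\varphi(x-y)-2\varphi(x)=\int_{-y}^y(y-|v|)\,\varphi''(x-v)\,dv ,
\]
so the jump term in~\eqref{eq:generator} equals $K*\varphi''$.
The choice $\varphi(x)=e^{sx}$ gives $s^2\hat K(s)=\Psi(s)$, that is,
\begin{equation}
\label{eq:symbol}
s\bigl(\eta_G+\hat K(s)\bigr)=\chi(s),\qquad|\operatorname{Re}s|\le\lambda .
\end{equation}

Put $m=\eta_Gg+K*g\in L^1(\R)$.
Stationarity says that $\int(m\varphi''-bg\varphi')=0$ for all test functions, so $m(x)-\int_x^\infty bg$ is almost everywhere an affine function.
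That function is zero, because $m$ is integrable and the integral tends to zero. Hence
\begin{equation}
\label{eq:balance}
m(x)=\eta_Gg(x)+(K*g)(x)=\int_x^\infty b(y)g(y)\,dy .
\end{equation}
In particular, $g$ is locally bounded. Then $K*g$ is continuous, and~\eqref{eq:balance} defines a continuous version of~$g$, which we use from now on.
Since $K*g>0$, it also follows that $H>0$ everywhere.

For a constant $a>0$, the error made by replacing the drift $b$ with $a$ is
\begin{equation}
\label{eq:defect}
D_a(x)=aH(x)-m(x)=\int_x^\infty\bigl(a-b(y)\bigr)g(y)\,dy=\bigl(a-\kappa+o(1)\bigr)H(x).
\end{equation}
Tonelli's theorem and~\eqref{eq:symbol} give $\hat H(\lambda)=M/\lambda$ and $\hat m(\lambda)=\kappa_*M/\lambda$. If $M<\infty$, then
\begin{equation}
\label{eq:moment}
\hat D_a(\lambda)=(a-\kappa_*)\,M/\lambda .
\end{equation}

\subsection{The constant-drift kernels}

Let $\theta_a=\chi^{-1}(\min(a,\kappa_*))$. This is continuous in $a$, and $\theta_\kappa=\theta$.
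Let $P_a=1/\chi'(\theta_a)$ if $a<\kappa_*$, and $P_a=0$ if $a>\kappa_*$.

\begin{proposition}[Inversion]
\label{prop:kernel}
For $a>0$ with $a\ne\kappa_*$, there are integrable functions $U_a$ and $V_a$ such that $U_a$ is bounded, $V_a\ge\max(0,\theta_aU_a)$, and
\begin{gather}
H=U_a*D_a,
\qquad
g+\frac{D_a}{\eta_G}=V_a*D_a,
\label{eq:inversion}\\
U_a(x)-P_ae^{-\theta_ax}\sim\frac{\nu(x)}{\lambda(a-\kappa_*)^2},
\qquad
V_a(x)-\theta_aP_ae^{-\theta_ax}\sim\frac{\nu(x)}{(a-\kappa_*)^2}.
\label{eq:kernel_tails}
\end{gather}
\end{proposition}

\begin{proof}
\emph{Continuation of $\chi$.}
Let $\sigma(t)=\eta_Jc_\alpha(|t|-\lambda)^\alpha/\Gamma(1+\alpha)$ for $|t|\ge\lambda$.
The Gamma integral gives the first formula below, and inserting it into $\Psi$ gives the second:
\begin{equation}
\label{eq:mixture}
\nu(y)=\int_\lambda^\infty e^{-t|y|}\sigma(t)\,dt,
\qquad
\chi(s)=\eta_Gs+\int_\lambda^\infty\Bigl(\frac1{t-s}-\frac1{t+s}\Bigr)\frac{\sigma(t)}{t}\,dt .
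\end{equation}
Thus $\chi$ is holomorphic in the plane slit along $(-\infty,-\lambda]$ and $[\lambda,\infty)$, and $\operatorname{Im}\chi(s)$ has the sign of $\operatorname{Im}s$.
Another Gamma integral gives $\Psi''(s)=\eta_Jc_\alpha\Gamma(2-\alpha)[(\lambda-s)^{\alpha-2}+(\lambda+s)^{\alpha-2}]$, so
\begin{equation}
\label{eq:closed}
\Psi(s)=\eta_Jc_\alpha\bigl[E(\lambda-s)+E(\lambda+s)-2E(\lambda)\bigr],
\qquad
E(z)=\begin{cases}\Gamma(-\alpha)\,z^\alpha,&\alpha\ne1,\\ z\log z,&\alpha=1.\end{cases}
\end{equation}
Hence $\chi$ is continuous up to each side of the slits, endpoints included, and $\chi(s)\sim\eta_Gs$ uniformly as $|s|\to\infty$.
On the slits, \eqref{eq:closed} and the reflection formula for $\Gamma$ give $\operatorname{Im}\chi(t\pm i0)=\pm\pi\sigma(t)/|t|$.

\emph{Cauchy's formula.}
The imaginary parts show that $a-\chi$ and its boundary values can vanish only in $[-\lambda,\lambda]$.
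There the only zero is the simple zero $\theta_a$, present when $a<\kappa_*$.
Apply Cauchy's formula to $1/(a-\chi)$ on a slit disc, and let the radius tend to infinity. The circle contributes nothing in the limit, and we obtain
\begin{equation}
\label{eq:cauchy}
\frac1{a-\chi(s)}=\int_\R\frac{\mu(dt)}{t-s},
\qquad
\mu(dt)=P_a\,\delta_{\theta_a}(dt)+\frac{\sigma(t)\,\one_{\{|t|>\lambda\}}}{|t|\,|a-\chi(t+i0)|^2}\,dt .
\end{equation}
The measure $\mu$ is positive and carried by $\{|t|\ge\theta_a\}$. It is finite because its density is $O(|t|^{\alpha-3})$.
Multiplying~\eqref{eq:cauchy} by $-s$ and letting $s\to i\infty$ gives $\mu(\R)=1/\eta_G$.

\emph{The kernels.}
Define
\[
U_a(x)=\int_{\{t:\,tx>0\}}\sgn(t)\,e^{-tx}\mu(dt),
\qquad
V_a(x)=\int_{\{t:\,tx>0\}}|t|\,e^{-tx}\mu(dt).
\]
Both are integrable, and $U_a$ is bounded and vanishes at $\pm\infty$.
The lower bound on $V_a$ holds because $|t|\ge\theta_a$ on the support of~$\mu$.
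For $x>0$, apart from the atom, $U_a(x)$ and $V_a(x)$ are the integral for $\nu(x)$ in~\eqref{eq:mixture} with an extra factor in the integrand.
As $t\downarrow\lambda$, these factors tend to $\lambda^{-1}(a-\kappa_*)^{-2}$ and $(a-\kappa_*)^{-2}$.
In all three integrals, the range $t>\lambda+\varepsilon$ contributes $O(e^{-(\lambda+\varepsilon)x})=o(\nu(x))$.
This proves~\eqref{eq:kernel_tails}.

\emph{Inversion.}
The distributional derivative of $U_a$ is the finite measure $U_a'=\delta_0/\eta_G-V_a$.
For imaginary $s$, \eqref{eq:cauchy} and~\eqref{eq:symbol} give $\hat U_a=1/(a-\chi)$ and $s\hat m=\chi\hat g$.
The integrable function
\[
-(U_a*D_a)'=a\,U_a*g+U_a'*m
\]
therefore has Fourier transform $(a-\chi)\hat U_a\hat g=\hat g$, so it equals~$g$.
Since $U_a*D_a=aU_a*H-U_a*m$ vanishes at $+\infty$, it equals~$H$.
Finally, $g=-U_a'*D_a$ is the second identity in~\eqref{eq:inversion}. It holds everywhere because both sides are continuous.
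\end{proof}

\subsection{A convolution limit}

Let $\mathcal C$ be the class of functions $u$ for which $\int e^{\lambda x}|u(x)|\,dx<\infty$ and the limit $[u]=\lim u(x)/\nu(x)$ exists and is finite.
For $u,v\in\mathcal C$,
\begin{equation}
\label{eq:conv}
\frac{(u*v)(x)}{\nu(x)}
=\int_{-\infty}^{x/2}\frac{u(x-y)v(y)+v(x-y)u(y)}{\nu(x)}\,dy
\longrightarrow[u]\,\hat v(\lambda)+[v]\,\hat u(\lambda).
\end{equation}
This is dominated convergence: for $y\le x/2$, the ratio $\nu(x-y)/\nu(x)$ is at most $2^{1+\alpha}e^{\lambda y}$, and it tends to $e^{\lambda y}$.

For $R\in\R$, write $D_a^R=D_a\one_{(-\infty,R)}$.
Since $|D_a|\le a+m$, we have $D_a^R\in\mathcal C$ and $[D_a^R]=0$.
By~\eqref{eq:kernel_tails}, $U_a$ and $V_a$ belong to $\mathcal C$ when $a>\kappa_*$.

\section{Stationary tails below the threshold}
\label{app:below}

\begin{proof}[Proof of Proposition~\ref{prop:tails}(i)]
Here $\kappa>\kappa_*$. Take $a=\kappa$ and omit the subscript. Then $U,V\in\mathcal C$, and $D=o(H)$ by~\eqref{eq:defect}.

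\emph{An upper bound.}
The functions $|U|*(\nu\one_{[1,\infty)})$ and $|U|*|D^R|$ are bounded, because $U\in L^1\cap L^\infty$ and $|D|\le\kappa+m$. They are $O(\nu)$ by~\eqref{eq:conv}.
We can therefore choose in turn $A\ge\|U\|_1$, $R\ge1$ and $B$ such that
\[
|U|*(\nu\one_{[1,\infty)})\le A\nu\ \text{ on }[1,\infty),
\qquad
|D|\le\frac{H}{2A}\ \text{ and }\ |U|*|D^R|\le B\nu\ \text{ on }[R,\infty).
\]
The identity $H=U*D$ gives
\[
H\le B\nu+\frac1{2A}\,|U|*(H\one_{[R,\infty)})\quad\text{on }[R,\infty).
\]
Starting from $H\le1$, induction on $n$ yields $H\le2B\nu+2^{-n}$ on $[R,\infty)$.
Hence $H=O(\nu)$.

\emph{The limit.}
It follows that $M<\infty$ and that $D\in\mathcal C$ with $[D]=0$.
Apply~\eqref{eq:conv} to the two identities in~\eqref{eq:inversion}.
By~\eqref{eq:moment}, \eqref{eq:kernel_tails} and $|\Phi(\lambda)|=\lambda(\kappa-\kappa_*)$,
\[
\frac{H(x)}{\nu(x)}\longrightarrow[U]\,\hat D(\lambda)=\frac{M}{\lambda|\Phi(\lambda)|},
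\qquad
\frac{g(x)}{\nu(x)}\longrightarrow[V]\,\hat D(\lambda)=\frac{M}{|\Phi(\lambda)|}.
\]
Now set $x=\log T$ and use~\eqref{eq:coordinates}.
\end{proof}

\section{Stationary tails at and above the threshold}
\label{app:above}

For part~(ii) we take $a$ slightly different from $\kappa$, so that $D_a$ has a fixed sign far to the right.

\begin{proof}[Proof of Proposition~\ref{prop:tails}(ii)]
We must show that $g/H\to\theta$. Part~(i) covers $\kappa>\kappa_*$, so let $\kappa\le\kappa_*$.

\emph{Direct jumps from the bulk are negligible.}
Let $a>\kappa_*$, and choose $R$ with $D_a\ge0$ on $[R,\infty)$.
By~\eqref{eq:inversion},
\[
aH\ge aH-K*g=\eta_Gg+D_a=\eta_G\,V_a*D_a .
\]
Apply~\eqref{eq:conv} to $V_a*D_a^R$, and Fatou's lemma to the nonnegative remainder. This gives
\[
\liminf\frac{aH(x)}{\nu(x)}\ge\frac{\eta_G\hat D_a(\lambda)}{(a-\kappa_*)^2}=\frac{\eta_GM}{\lambda(a-\kappa_*)} .
\]
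The equality is~\eqref{eq:moment} if $M<\infty$. If $M=\infty$, both of its sides are infinite because $D_a\sim(a-\kappa)H$.
Letting $a\downarrow\kappa_*$, we find
\begin{equation}
\label{eq:negligible}
\nu=o(H).
\end{equation}

\emph{Comparison with nearby drifts.}
Let $a>0$ differ from $\kappa$ and $\kappa_*$.
The kernel $k_a=V_a-\theta_aU_a$ is nonnegative. It belongs to $\mathcal C$, since the pole terms in~\eqref{eq:kernel_tails} cancel.
By~\eqref{eq:inversion},
\[
g-\theta_aH+\frac{D_a}{\eta_G}=k_a*D_a^R+k_a*(D_a\one_{[R,\infty)}).
\]
The first term on the right is $O(\nu)=o(H)$. For large $R$, the second has the sign of $a-\kappa$.
Dividing by $H$ and using~\eqref{eq:defect}, we get
\[
\liminf\frac gH\ge\theta_a-\frac{a-\kappa}{\eta_G}\quad(a>\kappa),
\qquad
\limsup\frac gH\le\theta_a-\frac{a-\kappa}{\eta_G}\quad(a<\kappa).
\]
Let $a\to\kappa$ from each side.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:tails}(iii)]
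Take $a=\kappa<\kappa_*$ and omit the subscript.
Separate the pole by writing $U(x)=Pe^{-\beta x}\one_{\{x>0\}}+U^0(x)$, with $U^0\in\mathcal C$. Then
\[
H(x)=e^{-\beta x}Q(x)+(U^0*D)(x),
\qquad
Q(x)=P\int_{-\infty}^xe^{\beta y}D(y)\,dy .
\]
The bound~\eqref{eq:ratio} with $s=\lambda$ gives $|U^0|*H\le AH$ for some~$A$.
Given $\varepsilon>0$, choose $R$ with $|D|\le\varepsilon H$ on $[R,\infty)$.
Then $|U^0*D|\le\varepsilon AH+O(\nu)$ by~\eqref{eq:conv}, so $U^0*D=o(H)$ by~\eqref{eq:negligible}.
Consequently $Q$ is eventually positive, and
\begin{equation}
\label{eq:prefactor}
Q(x)\sim e^{\beta x}H(x),
\qquad
(\log Q)'=\bigl(P+o(1)\bigr)\frac DH .
\end{equation}

By~\eqref{eq:defect} and Tonelli's theorem, for any $R$,
\[
\int_R^\infty\frac{|D(x)|}{H(x)}\,dx
\le\int_R^\infty|\kappa-b(y)|\,\Bigl(g(y)\int_R^y\frac{dx}{H(x)}\Bigr)dy ,
\]
with equality if $\kappa-b$ does not change sign on $[R,\infty)$.
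The factor in parentheses tends to one. Indeed, $(1/H)'=g/H^2\sim\beta/H$, so $\int_R^ydx/H(x)\sim1/(\beta H(y))\sim1/g(y)$.
Under~\eqref{eq:integrable}, it follows from~\eqref{eq:prefactor} that $\log Q$ has a finite limit.
If~\eqref{eq:integrable} fails and $\kappa-b$ eventually has one sign, then so does $D$, and $\log Q$ tends to $+\infty$ or~$-\infty$.
Both claims follow, because $T^{1+\beta}p_\infty(T)=e^{\beta x}g(x)\sim\beta Q(x)$ at $x=\log T$.
\end{proof}

\end{document}
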